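# Causal discovery of nonlinear acyclic models with arbitrary distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear acyclic model, one non-Gaussian disturbance determines the direct causes of its variable, whatever the other disturbances are (Hoyer et al. 2008). We determine exactly which distributions keep this property when linearity is dropped. Consider additive noise models on any number of variables, with arbitrary smooth mechanisms and arbitrary smooth positive disturbance densities. We prove that a density identifies its own structural equation in every such model if and only if it is neither Gaussian nor proportional to

$$\exp(as-ce^{\alpha s})\prod_{r=1}^{d}(1+c_re^{\alpha s})^{-q_r},\qquad c\ge 0,\quad c_r,q_r>0 .$$

Faithfulness is not assumed, and the rest of the model need not be identifiable. In particular, any disturbance that is not log-concave identifies the parents of its variable, its mechanism, and the effect of intervening on it. Every value of $d$ occurs, so the exceptions go beyond the known two-variable list.

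## 1 INTRODUCTION

Observational data often determine only part of a causal model. An analyst then needs to know which part, and would like each conclusion to depend as little as possible on assumptions about the rest of the system.

Hoyer et al. (2008) settled this question for linear acyclic models. They allowed any mixture of Gaussian and non-Gaussian disturbances, and showed that all edges at a variable with a non-Gaussian disturbance can be oriented. Their criterion looks at one disturbance at a time. It does, however, require every equation to be linear, both in the true model and in its competitors.

Here we find the corresponding criterion for arbitrary nonlinear mechanisms with additive noise. It again concerns the distribution of a single disturbance, and it is necessary and sufficient for that distribution to identify its equation in every model.

Section 2 specifies the models and Section 3 reviews earlier results. Section 4 states the characterization and its graphical consequence. Section 5 gives a stronger theorem about discovery by residual tests, and Section 6 constructs the exceptional models. Sections 7 and 8 discuss open questions and summarize. The main proof occupies the Appendix.

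## 2 ADDITIVE NOISE MODELS

By a *model* we mean a data-generating process with three properties.

1. The variables $x_1,\dots,x_n$ have a causal order. For the true model we number them in this order.

2. Each variable is a function of the earlier ones plus a disturbance,
$$x_i=f_i(x_1,\dots,x_{i-1})+e_i,\tag{1}$$
where $f_i$ is smooth ($C^\infty$). The *parents* of $x_i$ are the variables on which $f_i$ depends.

3. The disturbances are independent, and $e_i$ has a smooth positive density $\exp \ell_i$ on $\mathbb R$.

Mechanisms may be linear or nonlinear, and may contain arbitrary interactions. We assume neither finite moments nor faithfulness.

For example, let $x_1=e_1$, $x_2=x_1+e_2$ and $x_3=f(x_2)+e_3$, where $e_1,e_2$ are Gaussian, $e_3$ has a Student distribution, and $f$ is nonconstant. The first edge can be reversed, so the graph is not identifiable. We would still like to know whether the equation for $x_3$ is.

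## 3 EXISTING RESULTS

Under faithfulness, conditional independences determine the d-separation-equivalence class (Spirtes et al. 1993; Pearl 2000). Among linear models, non-Gaussian disturbances determine the whole graph (Shimizu et al. 2006), and Hoyer et al. (2008) cover the mixed case.

For two variables, nonlinear additive noise models are generically identifiable (Hoyer et al. 2009). Zhang and Hyvärinen (2009) listed the exceptions under a regularity condition. In their list the disturbance of the effect is Gaussian, log-gamma or logit-beta, up to location and scale.

Peters et al. (2014) obtain identifiability of a whole graph by imposing a two-variable condition on every edge, for a range of conditioning sets. Recent work on heteroscedastic models uses the same kind of hypothesis (Xia et al. 2026). These theorems do not apply to the example above, because one of its edges is reversible.

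Partial identifiability has been studied in narrower settings. Rothenhäusler et al. (2018) characterize the equivalent models when all disturbances are Gaussian and all mechanisms are sums of univariate functions. They point out that arbitrary distributions behave differently. Tillman et al. (2009) combine independence constraints with local additive noise fits. Bodik and Chavez-Demoulin (2025) give sufficient conditions for finding the direct causes of one target under structural restrictions. To our knowledge, no earlier result determines which disturbance distributions guarantee that their own equation is identified.

The obstacle is that a competing model may disagree with the true one at many other variables. Integrating these out destroys the additive noise structure, so the two-variable theory cannot simply be applied repeatedly.

## 4 IDENTIFYING DISTRIBUTIONS

We first say what it means for one equation to be determined.

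**Definition 1** *A variable $x_i$ is **identified** in a model if every model with the same joint distribution has the same function $f_i$, up to an additive constant.*

The parents of an identified variable are then determined, and so is its disturbance up to a constant. So is the distribution resulting from an intervention on it, which is obtained by dividing the joint density by $\exp\ell_i(x_i-f_i)$.

**Definition 2** *A smooth positive density is **identifying** if, in every model on any number of variables, every variable whose disturbance has this density is identified.*

**Definition 3** *A density is of **beta–gamma type** if its logarithm is*
$$\ell(s)=c_0+as-ce^{\alpha s}-\sum_{r=1}^{d}q_r\log(1+c_re^{\alpha s}),\tag{2}$$
*where $\alpha\neq0$, $c\ge0$, $d\ge0$, and $c_r,q_r>0$ for $r\ge1$. We call $\alpha$ its rate. A density is **exceptional** if it is Gaussian or of beta–gamma type.*

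The log-gamma laws have $d=0$, and the logit-beta laws have $d=1$ and $c=0$. In the variable $e^{\alpha s}$, these densities belong to the hyperbolically completely monotone class of Bondesson (1992).

Our main result is the following.

**Theorem 1** *A smooth positive density is identifying if and only if it is not exceptional.*

We prove necessity in Section 6 and sufficiency in the Appendix. Inspection of (2) gives conditions that are easy to check.

**Corollary 1** *A variable is identified if its disturbance density is not log-concave, or is not real-analytic, or is non-Gaussian and $\ell_i'$ has no finite limit at either end of the line.*

Thus Student distributions, non-Gaussian finite mixtures of Gaussians, and the density proportional to $\exp(-s^4)$ are identifying. The logistic, Gumbel and hyperbolic secant densities are not, although they suffice among linear models.

For the graphical consequence, mark each variable whose disturbance is not exceptional. Following Hoyer et al. (2008), form the *pattern* of the marked graph: take its d-separation-equivalence pattern, orient the edges at marked variables as in the graph, and apply the rules of Meek (1995).

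**Corollary 2** *If two models generate the same distribution, and it is faithful to both graphs, then they have the same marked variables and the same pattern.*

Indeed, the graphs are d-separation-equivalent. By Theorem 1, a variable marked in either model is marked in both and has the same parents in both. It therefore also has the same children.

No further edge can be oriented from the graph and marks alone. By Theorem 1 of Hoyer et al. (2008), two graphs with the same marks and pattern already carry linear models with a common distribution. Their pattern therefore remains valid without linearity, once "non-Gaussian" is replaced by "not exceptional".

## 5 DISCOVERY BY SINK REMOVAL

Sufficiency follows from a statement about the procedure below. It is the sink-removal method of Mooij et al. (2009) and Peters et al. (2014), with an added check on each residual. We consider it at the population level.

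1. Let $S$ be the set of all variables.

2. Find any $j\in S$ and smooth $g_j$ such that the residual $x_j-g_j(x_{S\setminus j})$ is independent of $x_{S\setminus j}$ and has a smooth positive density. Stop if there is none.

3. If the residual is not exceptional, report $g_j$ as the mechanism of $x_j$. In either case remove $j$ from $S$ and return to Step 2.

Step 2 can select a variable that is not a sink. Such errors never lead to an incorrect report.

**Theorem 2** *Suppose the distribution is generated by a model. At every removal in every run of the procedure, either the residual equals $e_j$ plus a constant, or both the residual and $e_j$ are exceptional.*

In particular, a run that removes all variables reports exactly those with non-exceptional disturbances. Every model that generates the distribution provides such a run, by removing the variables in reverse causal order. Hence Theorem 2 implies the "if" part of Theorem 1.

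## 6 EXAMPLES

**Every exceptional density fails to be identifying.** Let $x$ be a source with log-density (2), and write $t=e^{\alpha x}$. Integrability gives $a/\alpha>0$. Take independent gamma variables $G_0,G_1,\dots,G_d$ with unit scale and shapes $1,q_1,\dots,q_d$, and give $x$ the children
$$y_0=-\alpha x+\log G_0,\qquad y_r=-\log(1+c_rt)+\log G_r\quad(1\le r\le d).$$
As a function of $x$, the joint density is proportional to $t^{1+a/\alpha}e^{-tK(y)}$, where
$$K(y)=c+e^{y_0}+\sum_{r\ge1}c_re^{y_r}.$$
Therefore
$$x=-\alpha^{-1}\log K(y)+\alpha^{-1}\log G,$$
where $G$ is a gamma variable independent of $y$.

Add a last variable $x'$, generated by this same equation from an independent copy of $G$. We now have a model on $d+3$ variables whose distribution is invariant under exchanging $x$ and $x'$. The exchange produces a second model for that distribution, in which $x$ is a sink with parents $y_0,\dots,y_d$. So $x$ is not identified.

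For a Gaussian source, use one child $y=x+e$ with $e$ Gaussian, and add $x'$ in the same way. This proves the "only if" part of Theorem 1.

**Removal can leave the model class.** Let $x_1,x_2,e_3,e_4$ be independent standard Gaussians, and put
$$x_3=x_2\cos x_1+e_3,\qquad x_4=x_2\sin x_1+e_4.$$
Given the other variables, $x_2$ is Gaussian with variance $1/2$. Step 2 may therefore remove it.

After that no variable can be removed. The conditional variances of $x_3$ and $x_4$ depend on $x_1$, and the conditional law of $x_1$ is Gaussian only when $x_3=x_4=0$. Finding a complete run may thus require backtracking, and the proof of Theorem 2 has to handle marginals that are not additive noise models.

## 7 FUTURE WORK

Theorem 1 concerns guarantees that hold in every model. A variable with an exceptional disturbance is often identified by the particular mechanisms around it. We have not described all the models equivalent to a given one.

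Our results also assume smooth positive densities and exact knowledge of the distribution. Restricted supports need a separate analysis. For finite samples, Corollary 1 suggests testing residuals for log-concavity in place of normality. Such a test must account for the error in estimating the mechanisms.

## 8 SUMMARY

We have characterized the disturbance distributions that identify their own structural equation in every smooth additive noise model. The exceptions are the Gaussians and the explicit family (2). The characterization holds for any number of variables, without linearity or faithfulness, and places no further condition on the other disturbances.

# APPENDIX

We follow a run of the procedure and describe each successive marginal in the true causal order. Its logarithm will consist of original terms, conditionally Gaussian terms, and one block of dependent terms arising from beta–gamma disturbances. Part A treats two variables. Parts B and C show that the block keeps a fixed form under removal. Part D completes the induction.

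## A. Two variables

A *log-density* is the logarithm of a positive probability density. On $\mathbb R$ it cannot be an affine function plus a periodic one. In particular, two distinct translates of it never differ by a constant.

Write $\operatorname{sp}(x)=\log(1+e^x)$. Given $a\in\mathbb R$ and weights $q_1,\dots,q_D>0$, the corresponding *knot family* consists of the functions $\Lambda$ with
$$\Lambda(0)=0,\qquad \Lambda'(x)=a-\sum_{r=1}^Dq_r\operatorname{sp}'(x-\zeta_r),\qquad \zeta_r\in[-\infty,\infty].$$
We call the $\zeta_r$ *knots*. Write $\phi\simeq\psi$ if $\phi(x)-\psi(x)=Be^x+C$ for some constants $B,C$. We use the following elementary facts.

- A knot family is compact under locally uniform convergence.
- Combinations of its members with fixed positive coefficients lie in another knot family, and retain all their knots.
- The function $\Lambda+Be^x+C$ determines $B$, $C$ and the measure $\sum_r q_r\delta_{\zeta_r}$. This follows by partial fractions in $e^x$.
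- A log-density is of beta–gamma type with rate $\alpha$ exactly when, as a function of $x=\alpha s$, it is $\simeq$ a member of a knot family. A Gaussian log-density never is.
- In this variable, a beta–gamma log-density has a slope bounded above. The same bound holds for the logarithm of any mixture of translates of the density.

The first lemma is essentially due to Zhang and Hyvärinen (2009). We include a proof that needs no assumption on the zeros of the derivatives.

**Lemma 1** *Suppose*
$$a(x)+\ell(y-f(x))=b(y)+\lambda(x-g(y))$$
*on $\mathbb R^2$, where all functions are smooth, $\ell,\lambda$ are log-densities, $e^a$ is integrable, and $f$ is nonconstant. Then $\lambda$ is exceptional.*

**Proof.** The mixed derivative gives
$$f'(x)\ell''(y-f(x))=g'(y)\lambda''(x-g(y)).\tag{3}$$
So $Y=\{g'\ne0\}$ is nonempty, as is $I=\{\lambda''\neq0\}$. Work where $y\in Y$ and $s=x-g(y)\in I$. There all four factors in (3) are nonzero.

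Put $w=1/f'(x)-g'(y)$ and $\kappa=\lambda'''/\lambda''$. Apply $\partial_x+f'\partial_y$ to the hypothesis, and to the logarithm of the absolute value of (3). This gives
$$\lambda'(s)w=\frac{a'}{f'}-b',\qquad \kappa(s)w=\frac{f''}{f'^2}-\frac{g''}{g'}.$$
Both right sides have zero mixed derivative. Hence $\phi=\lambda'$ and $\phi=\kappa$ both satisfy $g'w\phi''=(w_y-g'w_x)\phi'$. It follows that $(\kappa'/\lambda'')'(s)=0$ wherever $w\neq0$.

Suppose $w$ vanished for all $y\in Y$ and all $s$ in some subinterval of $I$. Then $g''=0$ on $Y$, so $g$ is affine, and $f'=1/g'$ everywhere. The first displayed identity makes $a'$ constant, contrary to integrability.

Thus $(\kappa'/\lambda'')'=0$ on a dense subset of $I$, and so on $I$. On each component of $I$, integration yields
$$\lambda''=k_0+k_1\lambda'+k_2\lambda'^2.$$
A nonconstant solution $\lambda'$ cannot reach an equilibrium in finite time, so $I=\mathbb R$. The nonconstant solutions defined on all of $\mathbb R$ are affine, exponential plus a constant, or logistic plus a constant. Integrability forces $\lambda''<0$. These are the Gaussian, log-gamma and logit-beta cases. ∎

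**Lemma 2** *Suppose*
$$a(x)+H(x,y)=-\tfrac12A(y)x^2+M(y)x+C(y)$$
*with $A$ bounded. Assume one of the following:*

- *$H=\ell(y-f(x))$, with $\ell$ a smooth log-density and $f$ smooth and nonconstant;*
- *$H(x,\cdot)$ is a Gaussian log-density whose precision is bounded in $x$.*

*Then $H(x,\cdot)$ is Gaussian, with constant variance and mean affine in $x$.*

**Proof.** In the first case $A$ and $M$ are smooth, and
$$f'(x)\ell''(y-f(x))=A'(y)x-M'(y).$$
The translates of $\ell''$ by numbers in some open interval therefore span the same space as $A',M'$. This space is invariant under differentiation. So $A'$ and $\ell''$ solve one linear differential equation with constant coefficients, of order at most two.

If $A'$ is not zero, boundedness of $A$ makes $A'$ a sinusoid. Then $\ell''$ is also a sinusoid, which is impossible. Hence $A'=0$ and $\ell''(s)=ke^{\beta s}$ with $k\ne0$. Now $f'e^{-\beta f}$ is a nonzero constant. If $\beta\neq0$, the positive function $e^{-\beta f}$ would be affine and nonconstant. So $\beta=0$ and $f$ is affine.

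In the second case write $H=-\frac12A_1(x)y^2+M_1(x)y+C_1(x)$. Taking differences in $y$ shows that $A_1,M_1$ are polynomials of degree at most two. Since $A_1$ is bounded, it is constant. Since $A$ is bounded, $M_1$ is affine. ∎

**Lemma 3** *Suppose*
$$H(x,y)=\psi(x)+\Lambda_y(x)+B(y)e^x+C(y),\tag{4}$$
*where the $\Lambda_y$ lie in one knot family, and suppose $H(1,y)-H(0,y)$ is bounded above.*

*(a) If $H=\ell(y-f(x))$, with $\ell$ a smooth log-density and $f$ smooth and nonconstant, then $\ell$ is of beta–gamma type.*

*(b) If $H=-\frac12A(x)y^2+M(x)y+C_1(x)$ with $A$ bounded, then $A$ and $M$ are constant.*

**Proof.** For (b), divide by $y^2$ and let $y\to\infty$. This gives $A\simeq0$, so $A$ is constant. Absorbing that term in $C$ and dividing by $y$ gives $M\simeq0$. The upper bound forces $M(1)=M(0)$, so $M$ is constant.

For (a), put $t=e^x$ and $R_y(t)=\ell'(y-f(x))$.

*Step 1: the poles of $R_y$.* By compactness and uniqueness, $B$, $C$ and the knot measure are continuous in $y$. Within any open interval, choose a point at which the number of distinct finite knots is largest. Near that point no knot splits or arrives from infinity. The distinct finite knots $\zeta_r(y)$ therefore have constant total weights $\bar q_r$, and the weights at $\pm\infty$ are constant too.

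The functions $1$, $e^x$ and $\operatorname{sp}'(x-\zeta_r)$ are linearly independent. Evaluating (4) at suitable points and applying the inverse function theorem shows that $\zeta_r,B,C$ are smooth there. So for $y$ in a dense open set $Y$,
$$R_y(t)=\sum_r\bar q_r\zeta_r'(y)\frac{t}{t+e^{\zeta_r(y)}}+B'(y)t+C_2(y).$$
This gives the following property.

**(P)** For $y\in Y$, the poles of $R_y$ are simple and lie in $(-\infty,0)\cup\{\infty\}$. No finite point is a pole for all $y$ in a subinterval of $Y$.

For every real $y$, the function $R_y$ is a locally uniform limit of rational functions of bounded degree. It is therefore rational, and analytic on $t>0$. Since
$$f'(x)\,\partial_yR_y=-t\,\partial_tR_y,\tag{5}$$
and $\partial_yR_y$ is not identically zero for some $y\in Y$, the derivative $f'$ is rational in $t$. So $f$ is analytic. Inverting it near a point where $f'\ne0$ shows that $\ell$ is analytic on $\mathbb R$.

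*Step 2: $\ell'(s)$ is rational in $s$, or in $e^{\beta s}$ for some complex $\beta\ne0$.* The nonzero rational differential $df=f'\,dt/t$ has a pole $t_0$ on the Riemann sphere. In a Möbius coordinate $z$ vanishing at $t_0$, equation (5) reads
$$\partial_yR_y=-(\beta z+O(z^2))\,\partial_zR_y.$$
Restrict $y$ to a subinterval of $Y$ on which no moving pole meets $t_0$. The Laurent coefficients $r_k(y)$, $k\ge-1$, satisfy a triangular linear system with constant coefficients and diagonal entries $-k\beta$. They belong to $\mathbb F=\mathbb C(y)$ if $\beta=0$, and to $\mathbb F=\mathbb C(e^{\beta y})$ otherwise.

For polynomials $P,Q$ in $z$ of a fixed sufficiently large degree, $QR_y=P$ is a linear system over $\mathbb F$ in their coefficients. It has a nonzero solution for each $y$. Its maximal minors thus vanish, and it has a nonzero solution over $\mathbb F$. So $R_y\in\mathbb F(t)$. Fixing a generic $t>0$ and using analyticity proves the claim.

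*Step 3: the case $\ell'(s)=\varphi(s)$ with $\varphi$ rational is impossible.* The identity $\varphi(y-f)=R_y$ shows that $f$ is algebraic in $t$. Any two branches differ by a period of $\varphi$, so $f$ is rational in $t$.

A finite pole $s_0$ of $\varphi$ would be nonreal. Solving $f=y-s_0$ would then give nonreal poles of $R_y$, contrary to (P). Thus $\varphi$ is a polynomial. By (P) again, $\varphi$ is affine and $f$ is affine in $t$. But then $H(1,y)-H(0,y)$ is affine and nonconstant, contrary to the upper bound.

*Step 4: the case $\ell'(s)=\varphi(e^{\beta s})$.* Replace $\beta$ by an integer multiple so that $\varphi(w)$ is not a function of $w^k$ for any $k\geq2$. Since $\ell'$ is not periodic, $\operatorname{Re}\beta\ne0$. With $\chi(t)=e^{-\beta f(x)}$ we have
$$\varphi(e^{\beta y}\chi(t))=R_y(t).$$
So $\chi$ is algebraic. Multiplication by the ratio of two branches preserves $\varphi$, so that ratio is one and $\chi$ is rational.

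If $\varphi$ has a pole at $\infty$, then (P) shows that this pole is simple and that $\chi$ is affine. The same holds for a pole at $0$, with $1/\chi$ in place of $\chi$. Both cannot occur. After changing the sign of $\beta$ if necessary, $\varphi$ is regular at $0$.

If $w_0\ne0,\infty$ is a pole of $\varphi$, then by (P) it is simple, and all solutions of $\chi(t)=w_0e^{-\beta y}$ are real or infinite for $y\in Y$. Letting $e^{-\beta y}\to0$ shows that the zeros of $\chi$ are real or infinite.

Since $\varphi$ has some pole, $\chi$ has a zero or pole on $\mathbb R\cup\{\infty\}$. The real differential $df=-d\chi/(\beta\chi)$ has a real residue there, so $\beta$ is real. Then $\chi$ and each $w_0$ are real, and $w_0<0$ because $\ell'$ is finite on $\mathbb R$.

Integration now gives the form (2) with $\alpha=\beta$, distinct $c_r>0$, and real $q_r\neq0$. Integrability gives $c\ge0$. For generic $y$, a root of $1+c_re^{\beta y}\chi(t)$ is simple and avoids $0$, $\infty$ and the poles of the rational functions $f'$ and $\psi'$. The residue of $\partial_xH\,dt/t$ at that root is $-q_r$. By (4) it is nonpositive, so $q_r>0$. ∎

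## B. Tame functions and finite trees

For a subfield $K\subseteq\mathbb R$, let $\mathbb R^K$ be the real field expanded by the power functions $t\mapsto t^r$, $r\in K$. *Definable* means definable with real parameters in $\mathbb R^{\mathbb R}$. Each definable function is definable in $\mathbb R^K$ for some countable $K$. We use three published results.

- $\mathbb R^K$ is o-minimal. Every function of one variable definable in it is eventually zero or asymptotic to $Ct^r$, with $C\neq0$ and $r\in K$ (Miller 1994).
- Definable sets decompose into finitely many connected cells, on which given definable functions are continuous. A cell is a graph, or a band between graphs, over a cell in one dimension less (van den Dries 1998).
- If $G(z,t)$ is definable in $\mathbb R^K$, its domain has a finite definable cover on whose members $G=|t-\tau(z)|^rA(z)U(z,t)$. Here $r\in K$, $|U-1|<1/2$, and the cover and all functions are definable in $\mathbb R^K$ (van den Dries and Speissegger 2002).

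Call $L:\mathbb R^m\to\mathbb R$ *tame* if $e^{L(v)}$ is a definable function of $(e^{v_1},\dots,e^{v_m})$ and, for some $C$,
$$|L(v)-L(v')|\le C(1+|v-v'|).\tag{6}$$
Affine functions and $\operatorname{sp}$ are tame. Tame functions are closed under linear combinations and composition. If $L(v,N)$ is tame and has a finite limit as $N\to\infty$ for every $v$, that limit is tame.

**Lemma 4**

*(a) If $L$ is tame, then $L(N\omega)=N\theta_L(\omega)+O(1)$ as $N\to\infty$, for each $\omega$. The function $\theta_L$ is Lipschitz and positively homogeneous, and $L(v)=\theta_L(v)+o(|v|)$.*

*(b) Let $L(u,v)$ be tame and put $\theta=\theta_{L(0,\cdot)}$. For almost every $\omega$, the function $\theta$ is linear near $\omega$, and there is a tame $L^\omega$ such that, for every $u$,*
$$L(u,v)-\nabla\theta(\omega)\cdot v\to L^\omega(u)\quad\text{when }v=N\omega+o(N),\ N\to\infty.$$
*The left side is bounded for $u$ in a compact set and $v$ in some open cone about $\omega$.*

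*(c) If a continuous function of $(v,z)\in\mathbb R^m\times\mathbb R^k$ equals at each point one of finitely many tame functions of $v$, then it is a tame function of $v$ alone.*

*(d) Let $G(x,v)$ be tame, with all $G(\cdot,v)-G(0,v)$ in one knot family. There are finitely many functions of $v$, each tame or identically $\pm\infty$, whose values at $v$ include all the knots of $G(\cdot,v)-G(0,v)$.*

**Proof.** (a) Apply the one-variable asymptotics to $e^{L(N\omega)}$ as a function of $e^N$. The other assertions follow from (6) and compactness of the unit sphere.

(b) Choose a countable $K$ over which $e^L$ is definable. Almost every $\omega$ has coordinates linearly independent over $K$. Fix such an $\omega$. Say that something holds *eventually* if it holds for all large $v$ in some open cone about $\omega$. We prove two claims by induction on the dimension $m$ of $v$:

1. Each set definable in $\mathbb R^K$ eventually contains $e^v$ or eventually excludes it.
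2. Each function definable in $\mathbb R^K$ is, at $e^v$, eventually zero or asymptotic to $Ce^{\mu\cdot v}$, with $C\ne0$ and $\mu\in K^m$.

Both are trivial for $m=0$. Let $\tau$ be a function of the first $m-1$ coordinates, definable in $\mathbb R^K$. By induction and linear independence, $\tau/e^{v_m}$ tends to $0$, $+\infty$ or $-\infty$. Cell decomposition gives the first claim.

So $e^v$ eventually lies in one member of the cover in the third result above. The factor $|e^{v_m}-\tau|^rA$ has the required form. The factor $U$ converges, by the first claim applied to all sets $\{U>c\}$. This proves the second claim.

Apply it to $e^{L(u,\cdot)}$ for each $u$. By (6), the exponent $\mu$ does not depend on $u$, and boundedness on a cone is locally uniform in $u$. On that cone $\theta(v)=\mu\cdot v$. The function $L^\omega$ is tame as a limit.

(c) For fixed $v$ the function takes finitely many values on a connected set, so it is free of $z$. Partition the $v$-space into cells on which the candidates are continuous, and any two agree everywhere or nowhere. On each cell the function equals one candidate, which gives definability. Its image of a unit ball is connected and covered by boundedly many intervals of bounded length. This gives (6).

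(d) Let $q\in(0,\sum_rq_r)$ have distance $\eta>0$ from all subset sums of the weights. Let $z_q(v)\in[-\infty,\infty]$ be the first point at which the cumulative knot weight exceeds $q$. Finitely many choices of $q$ produce all the knots. Each $e^{z_q}$ is definable, because the knot measure is specified by the formula for $\partial_xG$.

There is a constant $R$ such that $\partial_xG-(a-q)$ is at least $\eta/2$ for $x<z_q-R$, and at most $-\eta/2$ for $x>z_q+R$. Suppose $|v-v'|\le1$ and $z_q(v)<z_q(v')$. Then $G(\cdot,v')-G(\cdot,v)$ is bounded by a fixed constant, but has slope at least $\eta$ on $(z_q(v)+R,\,z_q(v')-R)$. This interval therefore has bounded length. Hence $z_q$ is identically $+\infty$, identically $-\infty$, or finite and satisfies (6). ∎

The next lemma replaces integration by an average over a finite tree. It adapts the Carathéodory argument that reduces martingales to finite support (see Beiglböck and Nutz 2014).

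For finite $T\subset\mathbb R^r$, call an array $d=(d^\omega)_{\omega\in T}$ of vectors in $\mathbb R^r$ *predictable* if $d_k^\omega$ depends only on $\omega_{<k}$.

**Lemma 5** *Let $\theta:\mathbb R^r\to\mathbb R$ be Lipschitz, with $r\ge1$ and $\theta(\omega)\le-c|\omega|$ for some $c>0$. Let $\Omega$ be a set of full measure on which $\theta$ is differentiable, and write $\mu_\omega=\nabla\theta(\omega)$. There are a finite $T\subset\Omega$, numbers $w_\omega>0$ summing to one, numbers $w'_\omega$ summing to zero, and $c'>0$, such that every predictable $d$ satisfies*
$$\sum_\omega w_\omega\,\mu_\omega\cdot d^\omega=0,\qquad \sum_\omega w'_\omega\,\mu_\omega\cdot d^\omega=d_1,\qquad \max_\omega\mu_\omega\cdot d^\omega\ge c'|d|.\tag{7}$$

**Proof.** Give $\omega$ the density proportional to $e^\theta$, and let $m_k=E[\nabla_{\le k}\theta\mid\omega_{\le k}]$. Its last coordinate is the logarithmic derivative of the conditional density of $\omega_k$. Given $\omega_{<k}$, that coordinate has mean zero and takes both signs with positive probability. In particular,
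$$E[m_k\mid\omega_{<k}]=(m_{k-1},0).$$

The mean of an integrable random vector is a finite convex combination of its values on any set of probability one. Apply this separately on the events where the last coordinate of $m_k$ is positive, negative and zero. For almost every $\omega_{<k}$, we obtain a finitely supported law for $\omega_k$ that preserves the displayed mean and still has both signs.

Do this for $k=1,\dots,r$, using Fubini's theorem to avoid null sets. The result is a law $w$ with finite support $T\subset\Omega$. By backward induction, $m_k$ is still the conditional mean of $\nabla_{\le k}\theta$ under $w$. For predictable $d$ it follows that
$$E_w[\mu_\omega\cdot d^\omega\mid\omega_{\le k}]=m_k\cdot d^\omega_{\le k}.\tag{8}$$

The case $k=0$ gives the first identity. For the second, condition $w$ on two values of $\omega_1$ with different $m_1$, subtract, and rescale.

If all $\mu_\omega\cdot d^\omega\le0$, the first identity makes them all zero. Then (8) gives $d=0$ by induction on $k$, since each $\omega_{<k}$ has an extension at which the last coordinate of $m_k$ is nonzero. Compactness now gives $c'$. ∎

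## C. Blocks

A *potential* is a log-density on $\mathbb R^m$ of the form
$$\Theta(v)=L(v)-\sum_{k=1}^mW_k(v_{\le k}).$$
Each $W_k$ is either zero or $\exp(\alpha_kv_k+M_k(v_{<k}))$ with $\alpha_k\neq0$. The functions $L$ and $M_k$ are continuous and tame.

A beta–gamma log-density is a potential. So is a sum of potentials in disjoint sets of variables, however these sets are interleaved in the order.

For all sufficiently large $Q$, there are $C,c>0$ with
$$L(v)-Q\sum_k\log(1+W_k)\le C-c|v|.\tag{9}$$
To see this, suppose $\omega\neq0$ has $\theta_{\log W_k}(\omega)\le0$ for all nonzero $W_k$. If $\theta_L(\omega)\ge0$, then $\Theta$ is bounded below on a tube around the ray through $\omega$, contrary to integrability. By compactness, $\theta_L-Q\sum_k\max(\theta_{\log W_k},0)$ is negative on the unit sphere for large $Q$. Lemma 4(a) gives (9).

In particular $e^\Theta$ decays exponentially, so its marginals are continuous and positive.

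**Lemma 6** *Let $\Theta$ be a potential on $\mathbb R^m$, let $0\le s\le m$, and let $\lambda$ have the form (2) with $\alpha=1$. There are tame functions $\Xi,\Xi'$ on $\mathbb R^s$, a knot family $\mathcal H$, and finitely many numbers $w_\omega>0$ and $w'_\omega$, all depending only on $(\Theta,s,\lambda)$, with the following property.*

*Write $y=(y_{s+1},\dots,y_m)$ and $V_k(x,y)=y_k-h_k(x,y_{<k})$ for $k>s$. Suppose that $u,a,h_k$ are continuous and that, for all $x,y$,*
$$\Theta(u(x),V(x,y))+a(x)=\lambda(x-g(y))+b(y).\tag{10}$$
*Then:*

*(a) For $k>s$ and each $y$, we have $W_k(u(x),V(x,y))\simeq0$.*

*(b) There are $\Lambda_\omega\in\mathcal H$ such that*
$$a(x)+\Xi(u(x))-\sum_{k\le s}W_k(u(x))\simeq\sum_\omega w_\omega\Lambda_\omega(x).$$

*(c) If $s<m$ and $u(x)=O(1+|x|)$, the same $\Lambda_\omega$ satisfy*
$$V_{s+1}(x,y)-V_{s+1}(0,y)=\sum_\omega w'_\omega\Lambda_\omega(x)-\Xi'(u(x))+\Xi'(u(0)).$$

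**Proof.** We use downward induction on $s$. For $s=m$, take $\Xi=L$ and a single weight equal to one.

Let $s<m$. Fixing $y_{s+1}$ gives an instance of (10) at level $s+1$. This proves (a) for $k>s+1$. If $W_{s+1}$ is nonzero, it has the form $e^{\alpha_{s+1}y_{s+1}}R(x)$. In (b) at level $s+1$, all the other displayed terms are $O(1+|y_{s+1}|)$ for fixed $x$. Divide by $e^{\alpha_{s+1}y_{s+1}}$ and let this factor tend to infinity. We obtain $R\simeq0$, which completes (a).

Choose $Q$ as in (9), and put
$$\hat L=L-Q\sum_{k>s}\log(1+W_k),\qquad \hat a(x)=a(x)-\sum_{k\le s}W_k(u(x)).$$
By (a), each $W_k$ with $k>s$ is an affine function of $e^x$, and its coefficients are nonnegative. So (10) becomes
$$\hat L(u(x),V(x,y))+\hat a(x)=\Lambda_y(x)+B(y)e^x+C(y).\tag{11}$$
Here $\Lambda_y$ lies in a fixed knot family $\mathcal H$, whose weights are those of $\lambda$ and $m-s$ copies of $Q$. By (6) and (9), $\hat L(u,v)\le C_1(1+|u|)-c|v|$.

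Apply Lemma 5 to $\theta_{\hat L(0,\cdot)}$, on the set of directions supplied by Lemma 4(b). For $\omega\in T$ and large $N$, choose $y^{\omega,N}$ so that $V(0,y^{\omega,N})=N\omega$. Put
$$d^\omega(x)=V(x,y^{\omega,N})-N\omega.$$
By triangularity, $d(x)$ is predictable. It is continuous and vanishes at $x=0$. Writing $\Lambda_{\omega,N}$ and $B_{\omega,N}$ for the terms of (11) at $y^{\omega,N}$, we have
$$\begin{aligned}D_\omega(x)&:=\hat L(u(x),N\omega+d^\omega(x))-\hat L(u(0),N\omega)\\&=\Lambda_{\omega,N}(x)-\hat a(x)+\hat a(0)+B_{\omega,N}(e^x-1).\end{aligned}\tag{12}$$

We claim that $d(x)=o(N)$, locally uniformly in $x$. For fixed $x>0$, the upper bound on $\hat L$ gives $D_\omega(x)\le C_2N+O(1)$, with $C_2$ independent of $x$. Hence $\limsup B_{\omega,N}/N\le C_2/(e^x-1)$ for every $x>0$. This upper limit is therefore at most zero.

By Lemma 4(b), there is $\varepsilon>0$ such that
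$$D_\omega(x)=\mu_\omega\cdot d^\omega(x)+O(1)$$
on compact intervals, as long as $|d(x)|\le\varepsilon N$. On $[0,1]$, equations (7) and (12) then give $c'|d(x)|\le o(N)$. By continuity, $|d|$ cannot reach $\varepsilon N$ there once $N$ is large. Thus $D_\omega(1)=o(N)$, and so $B_{\omega,N}=o(N)$. The same argument now applies on every compact interval containing zero, proving the claim.

Lemma 4(b) therefore gives, for each $x$,
$$D_\omega(x)=\mu_\omega\cdot d^\omega(x)+\hat L^\omega(u(x))-\hat L^\omega(u(0))+o(1).$$
Pass to a subsequence on which each $\Lambda_{\omega,N}$ converges to some $\Lambda_\omega$. Define
$$\Xi=\sum_\omega w_\omega\hat L^\omega,\qquad \Xi'=\sum_\omega w'_\omega\hat L^\omega.$$
Averaging (12) with the weights $w_\omega$ cancels $d$. It shows that $\sum w_\omega B_{\omega,N}$ tends to a limit $\bar B$, and proves (b).

Finally suppose $u(x)=O(1+|x|)$. The identity just obtained gives $\hat a(x)=\bar Be^x+O(1+|x|)$. Letting $x\to\infty$ in (11), and using the upper bound on $\hat L$, we find $B(y)\le\bar B$ for all $y$. Since the weights are positive, each $B_{\omega,N}$ tends to $\bar B$. Summing (12) with the coefficients $w'_\omega$, which add to zero, proves (c). ∎

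Now consider any ordered list of real variables. A *block* on a subset $\mathsf B$ of them is a function $\Theta(V)$, where $\Theta$ is a potential and
$$V_k=x_k-h_k\qquad(k\in\mathsf B).$$
Each $h_k$ is a continuous function of the variables preceding $x_k$, including those outside $\mathsf B$. The $h_k$ need not be tame.

**Lemma 7** *Suppose a block on $\mathsf B\ni j$ satisfies $\Theta(V)=\lambda(x_j-g)+b$, where $\lambda$ is a beta–gamma log-density, and $g,b$ are continuous and free of $x_j$. Then $b$ is a block $\tilde\Theta(\tilde V)$ on $\mathsf B\setminus j$. Its coordinates are free of $x_j$, and $\tilde V_k=V_k$ for $k$ preceding $j$.*

**Proof.** Number the block variables $1,\dots,m$, and let $z$ denote the remaining variables. Let $\alpha$ be the rate of $\lambda$, and put $x=\alpha V_j$. For $k\ne j$, define $\tilde V_k$ by substituting $x_j=h_j$ in $V_k$.

Then $(x,\tilde V,z)$ are global continuous coordinates, and varying $x_j$ alone varies $x$ alone. In these coordinates,
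$$\lambda(x_j-g)=\lambda_0(x-\gamma)-ce^{x-\gamma},$$
where $\lambda_0$ is tame and $\gamma$ is continuous and free of $x$.

Apply Lemma 6 with $a=0$ and $s=j$. Part (a) gives $W_k\simeq0$ for $k>j$. For $k<j$, $W_k$ is free of $x$. Part (b) gives $W_j=Be^x+O(1+|x|)$, so either $W_j=0$ or $\alpha_j=\alpha$. Hence
$$W_k=A_k+B_ke^x\quad\text{for all }k,\qquad A_j=0,\tag{13}$$
with $A_k,B_k$ free of $x$.

We claim that for $k>j$,
$$V_k=\tilde V_k+\phi_k(x,\tilde V_{<k})\tag{14}$$
with $\phi_k$ continuous and tame. In particular, this relation does not involve $z$.

Suppose the claim holds up to index $s\ge j$, with $s<m$. Then $u=V_{\le s}$ is a tame function of $(x,\tilde V_{\le s})$. By Lemma 6(b), (13) and comparison of growth,
$$\sum_\omega w_\omega\Lambda_\omega(x)=\Xi(u(x))-\Xi(u(0)).$$
The right side is a fixed tame function of $(x,\tilde V_{\le s})$. Every knot of every $\Lambda_\omega$ is one of its knots. By Lemma 4(d), each $\Lambda_\omega$ is therefore given by one of finitely many tame functions of $(x,\tilde V_{\le s})$. By Lemma 6(c), so is $V_{s+1}-\tilde V_{s+1}$. This difference is continuous, so Lemma 4(c) proves (14) for $k=s+1$.

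Thus $L(V)$ is a tame function of $(x,\tilde V)$. Comparing growth in the hypothesis gives
$$\sum_kB_k=ce^{-\gamma},\qquad b=L(V)-\lambda_0(x-\gamma)-\sum_kA_k.\tag{15}$$

The function $\gamma$ is a tame function of $\tilde V$. If $c>0$, this follows from
$$\log c-\gamma=\lim_{x\to\infty}\Big(\log\sum_kW_k-x\Big).$$
If $c=0$, then $\lambda_0$ has a finite knot. So $\gamma$ plus a fixed constant is a knot of $L(V)$, and Lemma 4(d) and (c) apply.

Next, $A_k=\lim_{x\to-\infty}W_k$. By (14) and (6), it is either identically zero or of the form $\exp(\alpha_k\tilde V_k+\tilde M_k(\tilde V_{<k}))$ with $\tilde M_k$ tame. It is continuous by (13).

Setting $x=0$ in (15) gives $b=\tilde\Theta(\tilde V)$ of the required form. The map $(V_j,\tilde V)\mapsto V$ is triangular with unit diagonal, so Fubini's theorem gives $\int e^{\tilde\Theta}=1$. ∎

## D. Proof of Theorem 2

Fix a run. Regard $e_k=x_k-f_k$, and the residuals $r_l=x_l-g_l$ of removed variables, as functions on $\mathbb R^n$. Let $\lambda_l$ be the log-density of $r_l$. Inequalities between indices refer to the true order.

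Let $F_S$ be the log-density of the remaining variables. We maintain a partition $S=\mathsf O\cup\mathsf G\cup\mathsf B$ and a set $\mathsf J$ of removed variables, with two properties.

**(I)** We have
$$F_S=\sum_{k\in\mathsf O}\ell_k(e_k)+\sum_{k\in\mathsf G}\kappa_k+\Theta(V),$$
where every term and every coordinate $V_k$ depends only on $x_S$. The last term is a block on $\mathsf B$ in the true order. For $k\in\mathsf G$, the original $\ell_k$ is Gaussian, and $\kappa_k$ is a continuous Gaussian conditional log-density of $x_k$ given its predecessors in $S$, with bounded precision.

**(II)** We have
$$\Theta(V)+\sum_{l\in\mathsf J}\lambda_l(r_l)=\sum_{k\in\mathsf B\cup\mathsf J}\ell_k(e_k),$$
and all the $\lambda_l$ and $\ell_k$ in this identity are of beta–gamma type.

Initially $\mathsf O$ contains all the variables.

For every $k\in S$, let $\kappa_k$ denote the conditional log-density of $x_k$ given its predecessors in $S$. On $\mathsf O\cup\mathsf G$ it is the corresponding term of (I). On $\mathsf B$ it is the difference of two successive log-marginals of $\Theta$, evaluated at $V$. All the $\kappa_k$ are continuous.

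Put $P_k=\sum_{k'\in S,\,k'\le k}\kappa_{k'}$. This is the log-density of the remaining variables up to $k$.

Let $j$ be the next variable removed. Write $x=x_j$, $\lambda=\lambda_j$ and $g=g_j$, so that
$$F_S=\lambda(x-g)+F_{S\setminus j}.\tag{16}$$
Let $\mathsf D$ be the set of $k\in S$ for which $\kappa_k$ depends on $x$. Its smallest element is $j$.

**Lemma 8** *Suppose $\mathsf D\cap\mathsf B$ is nonempty, and let $k$ be its largest element. Let $\alpha$ be the rate of $\ell_k$, and fix all variables other than $x_j,x_k$.*

*If $k=j$, then $\kappa_j$ is of beta–gamma type in $x_j$. If $k>j$, then $\kappa_k$ satisfies the two general hypotheses of Lemma 3, with $\alpha x_k$ as first argument and $x_j$ as second.*

**Proof.** Introduce a new variable $x^*$, and let a star denote substitution of $x^*$ for $x_j$. Put
$$\Delta=\Theta(V)-\Theta(V^*)=\sum_{k'\in\mathsf B,\ k'\le k}(\kappa_{k'}-\kappa_{k'}^*).$$
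This depends only on $x^*$ and the variables of $S$ up to $k$. By (II),
$$\Theta(V^*)+\sum_{l\in\mathsf J}\lambda_l(r_l)=\sum_{k'\in\mathsf B\cup\mathsf J}\ell_{k'}(e_{k'})-\Delta.\tag{17}$$

Order the variables as follows. First comes $x_j$. Next comes $S$ in the true order, with $x^*$ in place of $x_j$. Last come the removed variables, in reverse order of removal. In this order the left side of (17) is a block, and $x_j$ is not one of its block variables.

Take the indices $k'\in\mathsf B\cup\mathsf J$ with $k'>k$, in decreasing true order. At its turn, $x_{k'}$ occurs on the right only in $\ell_{k'}(e_{k'})$. Lemma 7 lets us delete that term while keeping the left side a block. The coordinates $V^*_{\le k}$ precede each deleted variable, so they do not change. We arrive at
$$\Theta_1(V^*_{\le k},V')+\Delta=\ell_k(x_k-f_k)+(\text{terms free of }x_k),$$
where $\Theta_1$ is a fixed potential, and $V'$ is indexed by $\{l\in\mathsf J:l<k\}$.

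Apply Lemma 6(b) in the variable $\alpha x_k$, with $u=V^*_{\le k}$ and $a=\Delta$. It shows that $\Delta$ plus a fixed function of $V^*_{\le k}$ is $\simeq$ a member of a fixed knot family. Set $x^*=0$, and note that $V^*$ is free of $x_j$.

If $k=j$, only the term $\kappa_j$ in this sum depends on $x_j$, which proves the first assertion. If $k>j$, every term other than $\kappa_k$ is free of $x_j$ or free of $x_k$, which gives (4).

For the upper bound, $e_k$ is independent of all earlier variables. So $e^{\kappa_k}$ is a mixture of translates of $e^{\ell_k}$, and inherits its slope bound. This holds for almost every value of the conditioning variables, and hence everywhere by continuity. ∎

**A true sink.** Suppose $\mathsf D=\{j\}$ and $j\in\mathsf O$. Then $\ell_j(e_j)$ and $\lambda(x-g)$ are both the conditional log-density of $x_j$ given $x_{S\setminus j}$. So $g-f_j$ is constant, which is the first alternative of the theorem.

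Delete this term from (I). As $\Theta(V)$ is free of $x$, we may set $x=0$ in its coordinates. Both (I) and (II) are preserved.

**In every other case $\lambda$ is exceptional.** Let $k=\max\mathsf D$. By (16), $P_k$ is $\lambda(x-g)$ plus a function free of $x$. In particular, $g$ is free of the variables after $k$.

If $k=j$, then $\kappa_j=\lambda(x-g)$. This is Gaussian if $j\in\mathsf G$, and of beta–gamma type by Lemma 8 if $j\in\mathsf B$.

If $k>j$, fix the variables other than $x_j,x_k$ at values for which $\kappa_k$ depends on $x$. These values form a nonempty open set, so we may also require $\exp(P_k-\kappa_k)$ to be integrable in $x$. The function $g$ is then nonconstant in $x_k$, since otherwise $P_k$ would be a sum of functions of one variable. There are three possibilities.

- If $k\in\mathsf O$, Lemma 1 shows that $\lambda$ is exceptional.
- If $k\in\mathsf G$, Lemma 2, with the variables exchanged, shows that $\lambda$ is Gaussian.
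- If $k\in\mathsf B$, then $\lambda(x-g)$ differs from $\kappa_k$ by functions of one variable. Lemmas 8 and 3(a) show that $\lambda$ is of beta–gamma type.

It remains to show that $\ell_j$ is exceptional and to restore (I) and (II).

**A Gaussian residual.** Let $\bar A$ be the precision of $\lambda$. We show, descending through $k\ge j$ in $S$, that $P_k$ is quadratic in $x$ with $0\le-\partial_x^2P_k\le\bar A$. This holds for the last $k$ by (16), and indices outside $\mathsf D$ change nothing.

Consider $k\in\mathsf D$ with $k>j$, and suppose no later element of $\mathsf D$ lies in $\mathsf B$. If $k\in\mathsf B$, Lemmas 8 and 3(b) show that the coefficients of $x$ and $x^2$ in $P_k$ are free of $x_k$. Then $\kappa_k$ is free of $x$, a contradiction.

So $k\in\mathsf O\cup\mathsf G$. By Lemma 2, $\ell_k$ is Gaussian, and $\kappa_k$ is Gaussian with mean affine in $x$ and variance free of $x$. Thus $P_k-\kappa_k$ is quadratic in $x$ with precision at most $\bar A$. That precision is nonnegative almost everywhere by integrability, and hence everywhere by continuity.

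On reaching $j$ we find that $\kappa_j$ is Gaussian. Lemma 8 excludes $j\in\mathsf B$, so $\ell_j$ is Gaussian.

Integrating out $x$ is now the usual sequential Gaussian calculation. For each $k\in\mathsf D\setminus j$, the new conditional law is Gaussian, with variance at least as large as before. Put these indices in $\mathsf G$. The other conditionals and the function $\Theta(V)$ are unchanged, and we set $x=0$ in $V$. This restores (I) and (II).

**A beta–gamma residual.** Let $\alpha$ be the rate of $\lambda$. We move the elements of $\mathsf D\setminus\mathsf B$ into the block, in decreasing order.

Let $k$ be the largest one remaining. All later terms outside the block are free of $x$. Fix every variable except $x$ and the block variables after $k$. Then (16) has the form (10) in the variable $\alpha x$, with
$$u=V_{<k},\qquad a=\sum_{k'\in\mathsf O\cup\mathsf G,\ k'\le k}\kappa_{k'}.$$
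Apply Lemma 6(b).

Suppose first that $k>j$. The only term on the left side of Lemma 6(b) that involves $x_k$ is $\kappa_k$. So $\kappa_k$ has the form (4), with arguments $(\alpha x,x_k)$.

By (16), the conditional density of $x$ given the other remaining variables up to $k$ is a mixture of translates of $e^\lambda$. Hence $P_k$ has a slope bounded above in $\alpha x$. Since $P_k-\kappa_k$ is free of $x_k$, the upper bound required in Lemma 3 holds.

Choose the other variables so that $\kappa_k$ depends on $x$. Lemma 3(b) excludes $k\in\mathsf G$. So $k\in\mathsf O$, and Lemma 3(a) shows that $\ell_k$ is of beta–gamma type.

If $k=j$, the only term on the left side of Lemma 6(b) that involves $x$ is $\kappa_j$. So $\kappa_j$ is of beta–gamma type, and again $j\in\mathsf O$.

In either case add $\ell_k(e_k)$ to the block, with coordinate $V_k=e_k$. This preserves (I) and (II).

When we finish, $j\in\mathsf B$, so $\ell_j$ is of beta–gamma type. All terms outside the block are now free of $x$. By (16) and Lemma 7,
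$$\Theta(V)=\lambda(x-g)+\tilde\Theta(\tilde V).$$
Replace the block by $\tilde\Theta(\tilde V)$ and move $j$ to $\mathsf J$. This restores (I) and (II), and completes the induction.

Theorem 2 follows. Together with Sections 5 and 6, it proves Theorem 1. ∎

## References

Beiglböck, M. and M. Nutz (2014). Martingale inequalities and deterministic counterparts. *Electronic Journal of Probability* 19.

Bodik, J. and V. Chavez-Demoulin (2025). Structural restrictions in local causal discovery: identifying direct causes of a target variable. *Biometrika*.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L. and P. Speissegger (2002). O-minimal preparation theorems. In *Model Theory and Applications*, Quaderni di Matematica 11, 87–116.

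Hoyer, P. O., A. Hyvärinen, R. Scheines, P. Spirtes, J. Ramsey, G. Lacerda, and S. Shimizu (2008). Causal discovery of linear acyclic models with arbitrary distributions. *Proc. UAI*. arXiv:1206.3260.

Hoyer, P. O., D. Janzing, J. M. Mooij, J. Peters, and B. Schölkopf (2009). Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems* 21.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *Proc. UAI*.

Miller, C. (1994). Expansions of the real field with power functions. *Annals of Pure and Applied Logic* 68, 79–94.

Mooij, J. M., D. Janzing, J. Peters, and B. Schölkopf (2009). Regression by dependence minimization and its application to causal inference in additive noise models. *Proc. ICML*.

Pearl, J. (2000). *Causality*. Cambridge University Press.

Peters, J., J. M. Mooij, D. Janzing, and B. Schölkopf (2014). Causal discovery with continuous additive noise models. *Journal of Machine Learning Research* 15. arXiv:1309.6779.

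Rothenhäusler, D., J. Ernest, and P. Bühlmann (2018). Causal inference in partially linear structural equation models. *Annals of Statistics* 46. arXiv:1607.05980.

Shimizu, S., P. O. Hoyer, A. Hyvärinen, and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7.

Spirtes, P., C. Glymour, and R. Scheines (1993). *Causation, Prediction, and Search*. Springer.

Tillman, R. E., A. Gretton, and P. Spirtes (2009). Nonlinear directed acyclic structure learning with weakly additive noise models. *Advances in Neural Information Processing Systems* 22.

Xia, X., L. Chen, Y. Hu, and C. Li (2026). Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.

Zhang, K. and A. Hyvärinen (2009). On the identifiability of the post-nonlinear causal model. *Proc. UAI*. arXiv:1205.2599.
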